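# Sampling from High-Dimensional Arrays: Optimal Preprocessing Is Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much preprocessing is needed to sample quickly from an array of $n^d$ nonnegative weights. Suppose that every axis-parallel line of the array, once normalized, lies in a given convex set $\mathcal C$ of distributions with nonempty interior. We prove that preprocessing time $2^{Cd+o(d)}$ is necessary and sufficient for approximate sampling in polynomial time, where $C$ is the Shannon capacity of the channel whose rows are the members of $\mathcal C$. For monotone weights on the Boolean cube this threshold is $(5/4)^{d+o(d)}$. For arrays that are sorted along every axis we also determine the whole trade-off between preprocessing and query time. It is given by the sphere-packing exponent of the same channel.

## 1 Introduction

Simulations often draw many samples from one distribution, so it pays to preprocess the distribution first. For $n$ arbitrary weights this takes linear time. Bringmann and Panagiotou [2] showed that for *sorted* weights, time $\mathcal O(\log n)$ is enough to obtain constant expected query time. Many distributions, however, live on a product space $[n]^d$, and all that is known about them is how the weight may change when one coordinate changes. Down-closed set families and spin systems are examples. We determine exactly how much such local knowledge saves in the exponent of the preprocessing time.

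Our algorithms run on a RealRAM, which is charged one time unit for each of the following:

- Reading one entry of the input array or accessing one memory cell.
- Drawing a uniform real number from $[0,1]$.
- An arithmetic operation, a comparison, rounding, or an evaluation of exp or log.

Our lower bounds count only the entries read. Throughout, $n\geqslant2$ is fixed and $d\to\infty$. We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. For a distribution $a$ and a nonnegative vector $b$, not necessarily normalized, let $\mathrm{KL}(a\|b)=\sum_i a(i)\log\frac{a(i)}{b(i)}$. Total variation distance is denoted by $\mathrm{TV}$. Products and powers of vectors are taken entrywise, and $b^{\otimes d}(x)=\prod_{i=1}^d b(x_i)$.

### 1.1 Arrays with Constrained Lines

The input is an array $p:[n]^d\to\mathbb R_{\geqslant0}$ with unknown sum $\mu>0$, and we want to sample from $\pi=p/\mu$. A *line* of $p$ is a vector of $n$ entries obtained by fixing all coordinates but one. Fix a closed convex set $\mathcal C$ of distributions on $[n]$ that has nonempty interior in the probability simplex. We call $p$ *admissible* if each of its lines is a nonnegative multiple of a member of $\mathcal C$. Sampling from admissible arrays is the problem $\mathcal C$-ArraySampling.

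A *preprocessing algorithm* computes auxiliary data from $p$. A *query algorithm* has access to $p$ and to these data, and returns a point of $[n]^d$ using fresh randomness. The pair has *error* $\varepsilon$ if, with probability at least $1-\varepsilon$ over the preprocessing, the distribution of a query is within total variation distance $\varepsilon$ of $\pi$. One successful preprocessing thus supports any number of independent queries. Running times are worst-case unless stated otherwise.

Regard the members of $\mathcal C$ as the rows of a noisy channel. By the redundancy-capacity theorem (see [12]), its Shannon capacity is

$$C=\min_{\omega}\max_{a\in\mathcal C}\mathrm{KL}(a\|\omega)=\sup_P I(P),\qquad I(P)=\mathbb E_{a\sim P}\,\mathrm{KL}\big(a\,\big\|\,\mathbb E_{a'\sim P}\,a'\big).\tag{1}$$

Here $\omega$ ranges over distributions on $[n]$, and $P$ over finitely supported distributions on $\mathcal C$. Our first result says that the optimal query time drops from exponential to polynomial exactly at this capacity.

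**Theorem 1.** *For any $\varepsilon\geqslant2^{-o(d)}$,* $\mathcal C$-ArraySampling *can be solved with error $\varepsilon$ in $2^{Cd+o(d)}$ preprocessing time and $\mathcal O(d^3/\varepsilon^4)$ query time. Moreover, the exponent $C$ is optimal: for every $R<C$ there is $q>0$ such that no algorithm with error $1/2$ has preprocessing time $\mathcal O(2^{Rd})$ and query time $\mathcal O(2^{qd})$.*

The samplers of [2] are exact, whatever happens during preprocessing. In high dimensions this guarantee is far more expensive, which is why we allow an error. The proof of the next result is in the appendix.

**Theorem 2.** *Let $H$ be the largest entropy of a member of $\mathcal C$. Suppose that an algorithm for* $\mathcal C$-ArraySampling*, for every input and every outcome of the preprocessing, has expected query time $2^{o(d)}$ and an output distribution within distance $1/2$ of $\pi$. Then its preprocessing time is at least $2^{Hd-o(d)}$.*

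### 1.2 Sorted Arrays

An array is *sorted* if it is nonincreasing in every coordinate. This is the case $\mathcal C=\{a\mid a(1)\geqslant\dots\geqslant a(n)\}$, and we call the problem SortedArraySampling. The capacity of this class is known from universal coding [16], and we rederive it in Section 4:

$$2^C=\sum_{i=1}^n\frac{(i-1)^{i-1}}{i^i}=1+\frac14+\frac4{27}+\cdots.$$

For large $n$ this is asymptotic to $(\ln n)/e$. For $n=2$, Theorem 1 says that any down-closed family of subsets of $[d]$, given by a membership test, can be sampled almost uniformly in polynomial time after $(5/4)^{d+o(d)}$ preprocessing. No smaller base is possible. In contrast, Theorem 2 shows that a preprocessing that never fails needs time $n^{d-o(d)}$.

For sorted arrays we also determine what happens below capacity. For $\rho>0$ we always write $u=1/(1+\rho)$, and we define

$$\Gamma(\rho)=\sum_{i=1}^n\big(i^u-(i-1)^u\big)^{1/(1-u)},\qquad E_0(\rho)=\rho\log\Gamma(\rho),\qquad E_0(0)=0,$$

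$$E_{\rm sp}(R)=\sup_{\rho\geqslant0}\big(E_0(\rho)-\rho R\big),\qquad \gamma=\sup_{\rho\geqslant0}\frac{E_0(\rho)}{1+\rho}.$$

In coding theory, $E_0$ is Gallager's function [8] and $E_{\rm sp}$ is the sphere-packing exponent [17] of the channel that maps $s\in[n]$ to a uniform element of $[s]$.

**Theorem 3.** *For any $R\geqslant\gamma$, $\delta>0$ and $\varepsilon\geqslant d^{-\mathcal O(1)}$,* SortedArraySampling *can be solved with error $\varepsilon$ in $\mathcal O(2^{(R+\delta)d})$ preprocessing time and $\mathcal O(2^{(E_{\rm sp}(R)+\delta)d})$ query time. Moreover, this trade-off is optimal: for any $R\geqslant0$ and $0\leqslant q<\min\{E_{\rm sp}(R),\gamma\}$, no algorithm with error $1/2$ has preprocessing time $\mathcal O(2^{Rd})$ and query time $\mathcal O(2^{qd})$.*

The curve meets the diagonal at $R=\gamma$. There a query can afford to redo the preprocessing, so the theorem settles the range $R<\gamma$ as well. For $n=2$, some points of the curve are, approximately:

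| Preprocessing time | $1.25^d$ | $1.191^d$ | $1.133^d$ | $1.087^d$ |
|---|---|---|---|---|
| Query time | polynomial | $1.007^d$ | $1.035^d$ | $1.087^d$ |

For general $n$, query time $\beta^d$ with $2\leqslant\beta<2^\gamma$ corresponds to the preprocessing base $\sup_\rho\Gamma(\rho)\beta^{-1/\rho}$. The mean value theorem gives $\Gamma(\rho)=\Theta(1+u\log n)$ with absolute constants, so this base is $\Theta(\log_\beta n)$.

In dimension one, the trade-off between preprocessing time $\Theta(\log_\beta n)$ and query time $\Theta(\beta)$ appears in the journal version [3] of [2]. Chewi et al. [5] studied rejection sampling under further shape constraints on paths and trees. The high-dimensional bounds that we know of concern a single sample or a single estimate of $\mu$. He and Zhang [11] treat smooth densities on $\mathbb R^d$. The general estimator of Clinch et al. [6] counts a down-closed family approximately in time $2^{d/2}d^{\mathcal O(1)}$, and faster algorithms exist for independent sets of graphs [6, 9]. We are not aware of an earlier way to obtain polynomial query time for arbitrary monotone weights on the cube with preprocessing time $c^d$, for any $c<2$.

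The work closest to our first algorithm is by Koehler, Lee and Vuong [13]. They show that a Markov chain with few small eigenvalues mixes when it is started from a list of samples of its stationary distribution. In our setting neither such samples nor a spectral bound are given. We also borrow several techniques:

- The first step of Lemma 1 is the entropy argument for locally stationary distributions [14].
- Our truncated second moment bounds follow the analyses of importance sampling [4] and channel resolvability [10].
- Lemma 3 uses Gallager's random coding calculation [8].
- The algorithm of Section 4 is built from sequential Monte Carlo [1, 7] and annealed importance sampling [15].

Sections 2 and 3 contain the upper and the lower bound of Theorem 1. Theorem 3 is proved in Section 4. Section 5 carries the full trade-off over to other classes of arrays.

## 2 Sampling above Capacity

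Let $\varphi$ be a nonzero array. On its support, let $\Pi_i$ be the Markov kernel that resamples coordinate $i$ in proportion to the line of $\varphi$ through the current point. For an integer $t\geqslant1$ we set

$$G=\frac1d\sum_{i=1}^d\Pi_i,\qquad K=\frac1t\sum_{s=0}^{t-1}G^s.$$

Thus $K$ runs Glauber dynamics for a random number of steps. We call it the *walk* of $\varphi$. It takes time $\mathcal O(t)$ and is reversible, that is, $\varphi(x)K(x,y)=\varphi(y)K(y,x)$.

The walk may need exponential time to mix. Our first lemma shows that it nevertheless spreads out in polynomial time, to an extent that depends only on the lines of $\varphi$.

**Lemma 1.** *Let every line of $\varphi$ be a multiple of a member of a convex set $\mathcal C'$ of distributions. Let $\omega$ be a positive vector with $\mathrm{KL}(a\|\omega)\leqslant c$ for all $a\in\mathcal C'$. Let $f$ be a distribution on the support of $\varphi$, let $\Lambda=\mathrm{KL}(f\|\varphi/\sum_x\varphi(x))$, and let $Y$ have distribution $g=fK$. Then for $1\leqslant\ell\leqslant d$,*

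$$\Pr\left[\log\frac{g(Y)}{\omega^{\otimes d}(Y)}>cd+A\sqrt{d\ell}\right]\leqslant2^{-\ell}+3d\sqrt{\Lambda/t},$$

*where $A$ depends only on $\omega$.*

*Proof.* We may assume that $\varphi$ sums to one. Let $f_s=fG^s$. The chain rule gives $\mathrm{KL}(f_s\Pi_i\|\varphi)=\mathrm{KL}(f_s\|\varphi)-\mathrm{KL}(f_s\|f_s\Pi_i)$, so by convexity

$$\frac1d\sum_{i=1}^d\mathrm{KL}(f_s\|f_s\Pi_i)\leqslant\mathrm{KL}(f_s\|\varphi)-\mathrm{KL}(f_{s+1}\|\varphi).$$

The average of the right side over $s<t$ is at most $\Lambda/t$. Convexity of $\mathrm{TV}$, Pinsker's inequality and Jensen's inequality yield

$$\eta:=\sum_{i=1}^d\mathrm{TV}(g,g\Pi_i)\leqslant d\sqrt{\Lambda/t}.$$

Next we replace $g$ by a nearby distribution that is easy to analyze. For a prefix $y_{<i}$, let $a_i(\cdot\mid y_{<i})$ be the conditional distribution of coordinate $i$ under $g\Pi_i$. It is a mixture of normalized lines of $\varphi$, so it lies in $\mathcal C'$. For prefixes of probability zero we take any member of $\mathcal C'$. Let $g'(y)=\prod_i a_i(y_i\mid y_{<i})$. The first $i-1$ coordinates have the same distribution under $g$ and $g\Pi_i$. Coupling $g$ and $g'$ one coordinate at a time therefore gives

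$$\mathrm{TV}(g,g')\leqslant\sum_i\mathbb E\,\mathrm{TV}\big(g(\cdot\mid Y_{<i}),a_i(\cdot\mid Y_{<i})\big)\leqslant\sum_i\mathrm{TV}(g,g\Pi_i)=\eta.$$

Let $Y'\sim g'$ and $Z_i=\log\big(a_i(Y'_i\mid Y'_{<i})/\omega(Y'_i)\big)$, so that $\sum_iZ_i=\log\big(g'(Y')/\omega^{\otimes d}(Y')\big)$. Conditioned on $Y'_{<i}$, we have $\mathbb E Z_i\leqslant c$ and

$$\mathbb E\,2^{|Z_i|}\leqslant A_0:=\frac1{\min_j\omega(j)}+\sum_j\omega(j).$$

For $0<\theta\leqslant1$ the exponential series gives

$$\mathbb E[2^{\theta Z_i}\mid Y'_{<i}]\leqslant1+\theta c\ln2+\theta^2A_0\leqslant2^{\theta c+2A_0\theta^2}.$$

With $\theta=\sqrt{\ell/d}$, Markov's inequality shows that $\sum_iZ_i>cd+(2A_0+1)\sqrt{d\ell}$ has probability at most $2^{-\ell}$. Replacing $Y'$ by $Y$ increases this probability by at most $\eta$. Finally, $\Pr[g(Y)>2g'(Y)]\leqslant2\eta$. The claim follows with $A=2A_0+2$. □

We will use two elementary facts. First, if $S=S'+S''$ are random variables with $S''\geqslant0$, then

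$$\mathbb E|S-\mathbb ES|\leqslant\sqrt{\operatorname{Var}S'}+2\,\mathbb ES''.\tag{2}$$

Second, if a distribution $\hat\pi$ is proportional to $\pi(x)F_x$ for numbers $F_x\geqslant0$, then

$$\mathrm{TV}(\hat\pi,\pi)\leqslant\sum_x\pi(x)|F_x-1|.\tag{3}$$

Let $\omega$ attain the minimum in (1). It is positive, because $\mathcal C$ contains a positive vector. For preprocessing, we draw $T$ independent points $y_1,\dots,y_T$ from $\omega^{\otimes d}$ and build an alias table [18] for the weights $p(y_j)/\omega^{\otimes d}(y_j)$. For querying, we pick one of these points in proportion to its weight, apply the walk $K$ of $p$, and return the result. If all weights vanish, we return an arbitrary point.

**Lemma 2.** *Let $\hat\pi$ be the distribution of a query, given the preprocessing. Let $X\sim\pi$ and $Y\sim K(X,\cdot)$. For every $\kappa>0$,*

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\leqslant\sqrt{\kappa/T}+2\Pr\big[K(X,Y)>\kappa\,\omega^{\otimes d}(Y)\big].$$

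*Proof.* By reversibility, $\hat\pi(x)$ is proportional to $\pi(x)F_x$, where

$$F_x=\frac1T\sum_{j=1}^T\frac{K(x,y_j)}{\omega^{\otimes d}(y_j)}$$

has mean one. We apply (2), putting into $S'$ the ratios that are at most $\kappa$. Then $\operatorname{Var}S'\leqslant\kappa/T$, and $\mathbb ES''$ is the probability in the statement, conditioned on $X=x$. It remains to average over $x$ and to use (3), which holds trivially if all weights vanish. □

*Proof (Theorem 1, upper bound).* Let $\ell=\log(8/\varepsilon^2)=o(d)$, $\kappa=2^{Cd+A\sqrt{d\ell}}$ and $T=\lceil4\kappa/\varepsilon^4\rceil$. Apply Lemma 1 with $f$ concentrated on $x$, so that $\Lambda=\log(1/\pi(x))$. The mean of $\Lambda$ over $x\sim\pi$ is at most $d\log n$. Hence, the probability in Lemma 2 is at most $\varepsilon^2/8+3d\sqrt{d\log n/t}$. This is at most $\varepsilon^2/4$ for a suitable $t=\mathcal O(d^3/\varepsilon^4)$. We obtain $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\leqslant\varepsilon^2$, so the error is at most $\varepsilon$ by Markov's inequality. The preprocessing takes time $\mathcal O(dT)=2^{Cd+o(d)}$. □

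## 3 Lower Bounds below Capacity

The lower bounds of Theorems 1 and 3 come from one construction. We plant a random code of product distributions in a background of negligible mass. The preprocessing finds few of the codewords, and a query is unlikely to find a new one.

**Lemma 3.** *Let $P$ be a finitely supported distribution on $\mathcal C$, and let $\rho>0$. Suppose that $(\mathbb E_{a\sim P}\,a^u)^{1/u}=2^{-E}\nu$, where $\nu$ is an interior point of $\mathcal C$. If $0\leqslant q\leqslant R$ and $q+\rho R<E$, then no algorithm for* $\mathcal C$-ArraySampling *with error $1/2$ has preprocessing time $\mathcal O(2^{Rd})$ and query time $\mathcal O(2^{qd})$.*

*Proof.* Choose $\zeta>0$ with $q+\zeta+\rho(R+\zeta)<E$, and set

$$M=\lceil2^{(R-q)d}\rceil,\qquad B=2^{(q+\zeta+\rho(R+\zeta)-E)d}\,\nu^{\otimes d}.$$

Note that $\sum_xB(x)=o(1)$. Let $f_1,\dots,f_M$ be product distributions on $[n]^d$ whose $Md$ factors are drawn independently from $P$. For all $j$ and $x$,

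$$\mathbb E\,f_j(x)^u=\big(2^{-Ed}\nu^{\otimes d}(x)\big)^u\leqslant2^{-(R+\zeta)d}\,(MB(x))^u.\tag{4}$$

Call $j$ *visible* at $x$ if $f_j(x)\geqslant MB(x)/d$. By (4) and Markov's inequality, this has probability at most $\tau:=d\,2^{-(R+\zeta)d}$. Our instance is

$$p(x)=B(x)+\frac1M\sum_{j\text{ visible at }x}f_j(x).$$

We first check that $p$ is admissible with probability $1-o(1)$. We have $M\tau\leqslant2d\,2^{-\zeta d}$. For a constant integer $k>(\log n)/\zeta$, the probability that some point has $k$ visible indices is thus at most $n^d(M\tau)^k=o(1)$. Suppose that this does not happen, and consider a line. At most $nk$ indices are visible somewhere on it. The line of $p$ is the sum of the complete lines of $f_j/M$ for these indices and of a remainder. The remainder lies entrywise between $(1-nk/d)B$ and $B$. As $\nu$ is an interior point, it is a multiple of a member of $\mathcal C$ for large $d$. By convexity, so is the line of $p$.

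Next, each $f_j$ keeps almost all of its mass. Indeed, by (4),

$$\mathbb E\sum_{x:\ j\text{ not visible at }x}f_j(x)\leqslant\sum_x(MB(x))^{1-u}\,\mathbb Ef_j(x)^u\leqslant M2^{-(R+\zeta)d}\sum_xB(x)=o(1).\tag{5}$$

Now run the preprocessing and one query on $p$. We enforce the time bounds on all arrays, admissible or not, and we count the output as one more read. Say that $j$ is *found* when, for the first time, a point is read at which $j$ is visible. Up to this moment, the run agrees with the run on the array in which the term for $j$ is omitted. The latter run is independent of $f_j$. Hence, $j$ is found by the preprocessing with probability $\mathcal O(2^{Rd}\tau)=o(1)$, and it is found by the query with probability $\mathcal O(2^{qd}\tau)=o(1/M)$.

Let $U$ be the set of points at which some index is visible that the preprocessing did not find. By a union bound, the output lies in $U$ with probability $o(1)$. On the other hand, the preprocessing finds an expected fraction $o(1)$ of the indices. Together with (5) and $\mu\leqslant1+o(1)$, this gives $\mathbb E\,\pi(U)=1-o(1)$.

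Thus, with probability $1-o(1)$ over $p$ and the preprocessing, $p$ is admissible and the distribution of a query has distance $1-o(1)$ from $\pi$. The error therefore exceeds $1/2$ on some admissible input. □

*Proof (Theorem 1, lower bound).* We may assume $0<R<C$. By (1) there is $P$ with $I(P)>R$. After moving a little probability to an interior point of $\mathcal C$, we may assume that the mean of $P$ is interior. Write $(\mathbb E_P\,a^u)^{1/u}=2^{-E(\rho)}\nu$ with a distribution $\nu$. As $\rho\to0$, the vector $\nu$ tends to the mean of $P$, and differentiation gives $E(\rho)=\rho I(P)+o(\rho)$. For small $\rho>0$, therefore, $\nu$ is interior and $E(\rho)>\rho R$. Lemma 3 now applies for all sufficiently small $q>0$. □

## 4 Sampling from Sorted Arrays

In this section $\mathcal C$ is the set of nonincreasing distributions, and we prove Theorem 3. Let $a_s$ be the uniform distribution on $[s]$, and let

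$$\nu_\rho(i)=\big(i^u-(i-1)^u\big)^{1/(1-u)}\big/\,\Gamma(\rho).$$

The following lemma lists everything that we need to know about sorted arrays.

**Lemma 4.** *The distribution $\nu_\rho$ extends to a positive smooth function of $\rho\geqslant0$, and the following hold.*

*(a) For $a\in\mathcal C$ and $\rho\geqslant0$, the vector $a^u$ is a nonnegative combination of $a_1^u,\dots,a_n^u$.*

*(b) For all $s$ and $\rho\geqslant0$, we have $\sum_ia_s(i)^u\nu_\rho(i)^{1-u}=2^{-uE_0(\rho)}$.*

*(c) For $\rho>0$, the distribution $\nu_\rho$ is an interior point of $\mathcal C$.*

*(d) There is $\alpha>0$ with $a(1)\geqslant\alpha$ for all $a\in\mathcal C$.*

*Proof.* The function $\ln(i^u-(i-1)^u)$ is analytic for $u>0$ and vanishes at $u=1$. So the $i$-th term of $\Gamma$ extends smoothly to $\rho=0$, with value $(i-1)^{i-1}/i^i$. Part (a) holds since $a^u$ is nonincreasing. The sum in (b) telescopes to $\Gamma(\rho)^{-(1-u)}$. Part (c) follows from the strict concavity of $z\mapsto z^u$. In (d) we take $\alpha=1/n$. □

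Taking logarithms in (b), dividing by $\rho$ and letting $\rho\to0$ gives $\mathrm{KL}(a_s\|\nu_0)=\log\Gamma(0)$ for all $s$. Since $\nu_0\in\mathcal C$ is a mixture of the $a_s$, the two sides of (1) show that $C=\log\Gamma(0)$, as stated in the introduction.

*Proof (Theorem 3, lower bound).* Let $\rho>0$. By (a) and (c) we have $\nu_\rho^u=\sum_sc_sa_s^u$ with $c_s\geqslant0$. Multiplying by $\nu_\rho^{1-u}$ and summing the entries, we see from (b) that $P(a_s)=2^{-uE_0(\rho)}c_s$ defines a distribution. It satisfies $(\mathbb E_P\,a^u)^{1/u}=2^{-E_0(\rho)}\nu_\rho$.

If $q\leqslant R$, then $q<E_{\rm sp}(R)$ provides $\rho>0$ with $q+\rho R<E_0(\rho)$, and Lemma 3 applies. If $R<q$, we increase $R$ to $q$ and obtain such a $\rho$ from $q<\gamma$. □

For the upper bound, we first assume that $\mu$ is known up to a constant factor. We remove this assumption afterwards.

### 4.1 Special Case $\alpha/2\leqslant\mu\leqslant1$

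Here we assume that $\alpha/2\leqslant\mu\leqslant1$ and that all entries of $p$ are at least $2^{-\mathcal O(d)}$. Fix $R\geqslant\gamma$ and $\delta>0$, and let $\xi=d^{-b}$ for an arbitrarily large constant $b$.

We interpolate between $p$ and a product distribution. For constants $\Delta$ and $m$, and for $0\leqslant k\leqslant m$, let $\rho_k=k\Delta$ and $u_k=1/(1+\rho_k)$. Abbreviate $\nu_k=\nu_{\rho_k}$ and set

$$\varphi_k=p^{u_k}\,(\nu_k^{\otimes d})^{1-u_k}.$$

Then $\varphi_0=p$, and each $\varphi_k$ has sum at most one by Hölder's inequality. Let $v_{s,k}$ be the distribution proportional to $a_s^{u_k}\nu_k^{1-u_k}$. By Lemma 4(a), the normalized lines of $\varphi_k$ lie in the convex hull $\mathcal C_k$ of $v_{1,k},\dots,v_{n,k}$. We add a last array $\varphi_{m+1}$, the product distribution whose factors are proportional to $\nu_m^{1-u_m}$.

We choose the constants such that

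$$w_k:=\varphi_{k-1}/\varphi_k\leqslant2^{\delta d}\quad\text{for }1\leqslant k\leqslant m+1,\tag{6}$$

$$\sum_{k<m}(1+\rho_{k+1})\max_s\mathrm{KL}(v_{s,k}\|v_{s,k+1})\leqslant\delta.\tag{7}$$

To this end, first fix $\rho_m$ so large that $n^{u_m}\leqslant2^\delta$. This gives (6) for $k=m+1$, since $p\leqslant1$ and $\sum_i\nu_m(i)^{1-u_m}\leqslant n^{u_m}$. Then make $\Delta=\rho_m/m$ small. The other cases of (6) follow from $p\leqslant1$ and the continuity of $\nu_\rho$. By smoothness, each of the $m$ terms in (7) is $\mathcal O(\Delta^2)$, so their sum is $\mathcal O(\Delta)$.

For $k\leqslant m$ let $K_k$ be the walk of $\varphi_k$, where $t$ is a sufficiently large polynomial in $d$. Let $K_{m+1}$ draw a fresh sample from $\varphi_{m+1}$.

Our algorithms move from $\varphi_{m+1}$ towards $p$, and we analyze them in the opposite direction. Given any distribution for $Y_{-1}$, the *backward path* is defined by $Y_k\sim K_k(Y_{k-1},\cdot)$ for $0\leqslant k\leqslant m+1$. Let $g_k$ be the distribution of $Y_k$, and set

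$$h_k=g_k/\varphi_k,\qquad L_k=\log h_k(Y_k),\qquad W_k=\sum_{j=1}^k\log w_j(Y_{j-1}).$$

Note that $W_0=0$ and $L_{m+1}=0$. Informally, $2^{L_k}$ is the number of points that must be stored at stage $k$, and $2^{W_k}$ is the cost of rejection sampling from that stage. The next lemma shows that the two cannot both be large.

**Lemma 5.** *With probability $1-\mathcal O(\xi)$ we have, for all $0\leqslant j\leqslant k\leqslant m$,*

$$L_k-W_k\leqslant L_j-W_j+o(d),\tag{8}$$

$$\rho_kL_k+W_k\leqslant(E_0(\rho_k)+\delta)d+o(d).\tag{9}$$

*The error terms are uniform in $p$ and in the distribution of $Y_{-1}$.*

*Proof.* Let $\ell=\log(1/\xi)$. Since $w_kh_{k-1}=g_{k-1}/\varphi_k$ and $\varphi_kK_k=\varphi_k$, we have

$$\mathbb E\,\frac{h_k(Y_k)}{w_k(Y_{k-1})h_{k-1}(Y_{k-1})}\leqslant\sum_{y,z}\varphi_k(y)K_k(y,z)h_k(z)=\sum_zg_k(z)=1.$$

By Markov's inequality, with probability at least $1-m\xi$,

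$$L_k\leqslant L_{k-1}+\log w_k(Y_{k-1})+\ell\quad\text{for all }1\leqslant k\leqslant m.\tag{10}$$

Summing these inequalities gives (8).

For (9), let $J_k=\rho_kL_k+W_k$, so that $J_0=0$. For $k<m$ define the positive vector $\omega_k=(\nu_{k+1}^{\rho_{k+1}}/\nu_k^{\rho_k})^{1/\Delta}$. We use (10) and $\varphi_k^{1+\rho_k}=p\,(\nu_k^{\otimes d})^{\rho_k}$. With all arrays evaluated at $Y_k$, we get

$$\begin{aligned}J_{k+1}-J_k&\leqslant\Delta L_k+(1+\rho_{k+1})\log w_{k+1}+\rho_{k+1}\ell\\&=\Delta\log g_k+(1+\rho_k)\log\varphi_k-(1+\rho_{k+1})\log\varphi_{k+1}+\rho_{k+1}\ell\\&=\Delta\log\big(g_k/\omega_k^{\otimes d}\big)+\rho_{k+1}\ell.\end{aligned}$$

The unknown array $p$ has cancelled, and Lemma 1 applies to what is left. Here $\Lambda=\mathcal O(d)$, because $\varphi_k\geqslant2^{-\mathcal O(d)}$. Moreover, the convex function $\mathrm{KL}(\cdot\|\omega_k)$ attains its maximum over $\mathcal C_k$ at some $v_{s,k}$. Thus, with probability $1-\mathcal O(\xi)$, for all $k<m$,

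$$J_{k+1}-J_k\leqslant d\,\Delta\max_s\mathrm{KL}(v_{s,k}\|\omega_k)+o(d).\tag{11}$$

By Lemma 4(b) we have $a_s\nu_k^{\rho_k}=2^{-E_0(\rho_k)}v_{s,k}^{1+\rho_k}$. So every distribution $v$ on the support of $a_s$ satisfies

$$\mathrm{KL}(v\|a_s)+\rho_k\mathrm{KL}(v\|\nu_k)=E_0(\rho_k)+(1+\rho_k)\mathrm{KL}(v\|v_{s,k}).$$

We take $v=v_{s,k}$ and subtract this identity from the one with index $k+1$. This yields

$$\Delta\,\mathrm{KL}(v_{s,k}\|\omega_k)=E_0(\rho_{k+1})-E_0(\rho_k)+(1+\rho_{k+1})\mathrm{KL}(v_{s,k}\|v_{s,k+1}).$$

Summing (11) and using (7) proves (9). □

For preprocessing, we set $\kappa=2^{(R+2\delta)d}$ and $T=\lceil2^{(R+4\delta)d}\rceil$, and we grow a population of particles.

1. Generation $m+1$ consists of $T$ independent samples from $\varphi_{m+1}$.
2. For $k=m+1,\dots,1$, each particle of generation $k$, located at $y$, draws one point $y'\sim K_k(y,\cdot)$. It places $\lfloor w_k(y')\rfloor$ or $\lceil w_k(y')\rceil$ children at $y'$, with mean $w_k(y')$. The children form generation $k-1$.
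3. All generations are stored.

Reversibility gives, for $0\leqslant j\leqslant k\leqslant m+1$,

$$\varphi_k(y_k)\prod_{i=j+1}^kK_i(y_i,y_{i-1})\,w_i(y_{i-1})=\varphi_j(y_j)\prod_{i=j+1}^kK_i(y_{i-1},y_i).\tag{12}$$

In particular, generation $j$ has $T\varphi_j(y)$ particles at $y$ in expectation, and its expected size is at most $T$.

**Lemma 6.** *Fix a distribution for $Y_{-1}$, an index $0\leqslant k\leqslant m+1$, and an event $\mathcal E$ determined by $Y_{-1},\dots,Y_k$. Let $e(y)=\Pr[\mathcal E,\,Y_k=y]/\varphi_k(y)$, and let $S$ be the sum of $e$ over the particles of generation $k$, divided by $T$. Then*

$$\mathbb E\big|S-\Pr[\mathcal E]\big|\leqslant\mathcal O(2^{-\delta d/2})+2\Pr\Big[\mathcal E\text{ and }\max_{j\geqslant k}L_j>\log\kappa\Big].$$

*Proof.* We have $\mathbb ES=\Pr[\mathcal E]$. Consider a particle of generation $k$ at $y_k$, with ancestors at $y_{k+1},\dots,y_{m+1}$. Call it *good* if $h_j(y_j)\leqslant\kappa$ for all $j\geqslant k$. Let $S'$ be the contribution of the good particles, and let $S''=S-S'$. By (12) and the Markov property of the backward path, $\mathbb ES''$ is the last probability in the statement. In view of (2), it remains to bound $\operatorname{Var}S'$.

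Reversibility gives $h_j(y)=\sum_zK_j(y,z)w_j(z)h_{j-1}(z)$, and we have $e\leqslant h_k$. Hence, for a particle of generation $j\geqslant k$ at $y$, the sum of $e$ over its descendants in generation $k$ has mean at most $h_j(y)$.

Let $Z$ be the sum of $e$ over the good descendants of one initial particle. Then $S'$ is the average of $T$ independent copies of $Z$, and $\mathbb EZ\leqslant1$. Write $Z^2$ as the sum of $e(y_k)Z$ over the good descendants. For one such descendant, condition on its line of ancestors and on their numbers of children. Every other particle counted in $Z$ is, or descends from, a sibling of a member of this line. In generation $j$ there are at most $2^{\delta d}$ such siblings by (6). They are located at $y_j$ and evolve independently of the line. So the conditional mean of $Z$ is at most

$$h_k(y_k)+2^{\delta d}\sum_{j=k}^mh_j(y_j)\leqslant(m+2)2^{\delta d}\kappa.$$

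It follows that $\mathbb EZ^2\leqslant(m+2)2^{\delta d}\kappa$, and so $\operatorname{Var}S'\leqslant\mathbb EZ^2/T=\mathcal O(2^{-\delta d})$. □

For querying, let $q=E_{\rm sp}(R)+2\delta>0$. The *type* $\sigma$ of a path is the least $k\leqslant m$ with $W_k\geqslant qd$, or $m+1$ if there is none. The points $Y_0,\dots,Y_{k-1}$ determine whether $\sigma=k$. By (6), we always have $W_\sigma\leqslant(q+\delta)d$. We repeat the following attempt until it succeeds.

1. Pick a stored particle uniformly at random. Let $k$ be its generation and $y_k$ its location.
2. For $j=k,\dots,0$, draw $y_{j-1}\sim K_j(y_j,\cdot)$.
3. If this path has type $k$, return $y_{-1}$ with probability $2^{W_k-(q+\delta)d}$.

To obtain worst-case bounds, we abort the preprocessing if it creates more than $T/\xi$ particles. We abort a query after $2^{(q+2\delta)d}$ attempts.

**Lemma 7.** *Under the assumptions of this subsection, the algorithm has preprocessing time $\mathcal O(2^{(R+5\delta)d})$, query time $\mathcal O(2^{(E_{\rm sp}(R)+5\delta)d})$ and error $\mathcal O(\sqrt\xi)$. Moreover, with probability $1-\mathcal O(\xi)$ the size of generation $0$ lies between $\frac23T\mu$ and $\frac43T\mu$.*

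*Proof.* The time bounds are immediate, and the preprocessing is aborted with probability $\mathcal O(\xi)$. Let $N$ be the number of stored particles, and let $\Pr_x$ refer to the backward path with $Y_{-1}=x$. By (12) and the reversibility of $K_0$, one attempt returns $x$ with probability

$$\frac{T\mu}{N\,2^{(q+\delta)d}}\;\pi(x)F_x,\qquad\text{where}\quad F_x=\frac1T\sum_{k}\ \sum_{y\text{ in generation }k}\frac{\Pr_x[\sigma=k,\,Y_k=y]}{\varphi_k(y)}.\tag{13}$$

We claim that, for large $d$, the inequalities (8) and (9) imply $L_j\leqslant\log\kappa$ for all $j\geqslant\sigma$. This is clear for $j=m+1$. If $j\leqslant m$ and $W_j\geqslant qd$, then $\rho_j>0$, and (9) gives

$$\rho_jL_j\leqslant\big(E_0(\rho_j)-E_{\rm sp}(R)\big)d\leqslant\rho_jRd.$$

So $L_j\leqslant Rd$, and this covers $j=\sigma$. In the remaining case we have $\sigma<j\leqslant m$ and $W_j<qd\leqslant W_\sigma$. Then (8) gives $L_j\leqslant L_\sigma+o(d)\leqslant Rd+o(d)$, which proves the claim.

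We now apply Lemma 6 to each of the events $\{\sigma=k\}$, whose probabilities sum to one. By Lemma 5 and the claim, $\mathbb E|F_x-1|=\mathcal O(\xi)$ for every $x$. Thus, with probability $1-\mathcal O(\sqrt\xi)$, we have $\sum_x\pi(x)|F_x-1|\leqslant\sqrt\xi$ and $N\leqslant T/\xi$. In this case, (3) shows that a successful attempt is within distance $\sqrt\xi$ of $\pi$. By (13), an attempt succeeds with probability $\Omega(\xi\,2^{-(q+\delta)d})$, so a query is aborted with probability $o(\xi)$.

For the last statement, let $Y_{-1}\sim\pi$. Then $g_0=\pi$ and $h_0=1/\mu=\mathcal O(1)$, so (8) gives $L_k\leqslant W_k+o(d)$ for $k\leqslant m$. Together with (9), this yields

$$(1+\rho_k)L_k\leqslant(E_0(\rho_k)+\delta)d+o(d).$$

Hence, with probability $1-\mathcal O(\xi)$, we have $L_k\leqslant(\gamma+2\delta)d\leqslant\log\kappa$ for all $k$. Apply Lemma 6 with $k=0$ and the sure event. Then $S$ is the size of generation $0$ divided by $T\mu$, and $\mathbb E|S-1|=\mathcal O(\xi)$. Markov's inequality finishes the proof. □

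### 4.2 General Case

Lemma 7 turns a rough estimate of $\mu$ into a better one. This lets us release the coordinates one at a time.

*Proof (Theorem 3, upper bound).* Let $\mathbf 1=(1,\dots,1)$. Lemma 4(d) gives $p(\mathbf1)\geqslant\alpha^d\mu>0$. For $0\leqslant i\leqslant d$ let

$$p^{(i)}(x)=p(x_1,\dots,x_i,1,\dots,1)\prod_{j>i}\nu_0(x_j)+2^{-d}p(\mathbf1)\,\nu_0^{\otimes d}(x),$$

and let $\mu^{(i)}$ be the sum of this array. These arrays are admissible, and we compute their entries when they are needed. By Lemma 4(d), we have $\mu^{(i)}\leqslant\mu^{(i+1)}\leqslant\mu^{(i)}/\alpha$, and all entries of $p^{(i)}$ are at least $2^{-\mathcal O(d)}\mu^{(i)}$.

We know $\mu^{(0)}=(1+2^{-d})p(\mathbf1)$. Suppose that we have an estimate $\hat\mu\in[\frac23\mu^{(i)},\frac43\mu^{(i)}]$. Dividing $p^{(i+1)}$ by $3\hat\mu/(2\alpha)$ gives an array with sum in $[\alpha/2,1]$. By Lemma 7, preprocessing this array yields an estimate of $\mu^{(i+1)}$ of the same quality, with probability $1-\mathcal O(\xi)$.

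After $d$ rounds we hold a data structure for $p^{(d)}$, whose distribution is within distance $2^{-d}$ of $\pi$. The total error is $\mathcal O(d\xi+\sqrt\xi)$, which is at most $\varepsilon$ if $b$ is large enough. Replacing $\delta$ by $\delta/6$ gives the stated time bounds. □

## 5 Relaxations

Section 4 uses sortedness only through Lemma 4. Theorem 3 therefore holds, with the corresponding function $E_0$, for every class that satisfies this lemma. We give two examples and then state what remains open.

**Arrays Sorted Relative to Base Weights** Fix positive numbers $\lambda_1,\dots,\lambda_n$ with partial sums $S_i$, where $S_0=0$. Let $\mathcal C$ consist of the distributions for which $a(i)/\lambda_i$ is nonincreasing. Take $a_s(i)=\lambda_i/S_s$ for $i\leqslant s$, and

$$\Gamma(\rho)\,\nu_\rho(i)=\lambda_i\left(\frac{S_i^u-S_{i-1}^u}{\lambda_i}\right)^{1/(1-u)},\qquad E_0(\rho)=\rho\log\Gamma(\rho),$$

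where $\Gamma(\rho)$ is the normalizing constant. Part (a) of Lemma 4 holds since $a(i)^u/\lambda_i^u$ is nonincreasing, and the sum in (b) telescopes again. Smoothness and (c) follow as before, and (d) holds with $\alpha=\lambda_1/S_n$.

The base weights $(1,\lambda)$ cover the hard-core model with fugacity $\lambda$ on an arbitrary hypergraph. For this class, the threshold for polynomial query time is

$$2^C=1+\frac{\lambda}{(1+\lambda)^{1+1/\lambda}},$$

which is less than $2$ for every $\lambda>0$.

**Smooth Arrays** Let $n=2$, and suppose only that flipping one coordinate changes the weight by a factor of at most $\lambda>1$. This includes all binary spin systems with bounded local fields. The extreme points of $\mathcal C$ are the rows of the binary symmetric channel with crossover probability $\theta=1/(1+\lambda)$. Lemma 4 holds with $\nu_\rho=(\frac12,\frac12)$, $\alpha=\theta$ and

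$$E_0(\rho)=\rho-(1+\rho)\log\big(\theta^u+(1-\theta)^u\big).$$

So the optimal trade-off is the sphere-packing curve of this channel, and $C=1+\theta\log\theta+(1-\theta)\log(1-\theta)$.

**General Classes and Smaller Errors** Theorem 1 holds for every $\mathcal C$, but we do not know the full trade-off for classes that violate Lemma 4. We also do not know whether the same preprocessing time allows polynomial-time queries with exponentially small error. Theorem 2 does not rule this out, as long as the preprocessing may fail.

## Appendix

It remains to prove Theorem 2. As in the lower bound of [2], we fix the outcome of the preprocessing and then raise entries that it did not read.

*Proof (Theorem 2).* Let $R<H$, and choose an interior point $\nu$ of $\mathcal C$ with entropy $R+3c$, where $c>0$. Fix a run of the preprocessing on $p=\nu^{\otimes d}$. Suppose for contradiction that $d$ is large and that the set $D$ of points read has size at most $2^{Rd}$. Let $\zeta>0$ be a small constant, to be chosen last.

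We first show that little mass lies near $D$. By Hoeffding's inequality, the points with $p(x)>2^{-(R+2c)d}$ have total mass $2^{-\Omega(d)}$. For small $\zeta$, at most $2^{(R+c)d}$ points are within Hamming distance $\zeta d$ of $D$. Hence, this neighborhood has mass at most $2^{-c'd}$, where $c'>0$ does not depend on $\zeta$.

For signs $z\in\{-1,1\}^d$ define

$$s_z(x)=\sum_{i=1}^dz_i\big(\mathbb 1[x_i=1]-\nu(1)\big),\qquad U_z=\{x\mid s_z(x)>\zeta d\},$$

$$p_z(x)=p(x)\cdot2^{\,\theta\min\{\operatorname{dist}(x,D),\ \max\{0,\,s_z(x)-\zeta d\}\}}.$$

Along a line, the exponent varies by at most $\theta$. As $\nu$ is interior, $p_z$ is admissible for a constant $\theta>0$ that depends only on $\nu$ and $\mathcal C$. Moreover, $p_z$ agrees with $p$ on $D$ and outside of $U_z$. In particular, our fixed run is also a run of the preprocessing on $p_z$.

Next we show that $U_z$ carries almost all the mass of $p_z$. Modify the $i$-th factor of $p$ by moving probability $3\zeta z_i$ from symbol $2$ to symbol $1$. The resulting product distribution has divergence $\mathcal O(\zeta^2d)$ from $p$. Under it, $s_z\geqslant2\zeta d$ holds with probability $1-o(1)$. By the data processing inequality, this event has mass at least $2^{-\mathcal O(\zeta^2d)}$ under $p$. Thus, for small enough $\zeta$,

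$$\sum_{x\in U_z}p_z(x)\geqslant\big(2^{-\mathcal O(\zeta^2d)}-2^{-c'd}\big)\,2^{\theta\zeta d}\to\infty,$$

uniformly in $z$. The mass of $p_z$ outside of $U_z$ is at most one.

Finally, let $z$ be uniformly random. By Hoeffding's inequality, any fixed point lies in $U_z$ with probability at most $e^{-\zeta^2d/2}$. A query on $p$ reads or returns $2^{o(d)}$ points in expectation. So there is a $z$ for which it avoids $U_z$ with probability $1-o(1)$. Whenever it does, it behaves identically on $p_z$. On the input $p_z$, the output therefore lies in $U_z$ with probability $o(1)$, whereas the target distribution gives $U_z$ probability $1-o(1)$. This contradicts the assumption that their distance is at most $1/2$. □
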